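\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}

\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}

\title[The moment formula for patterned random matrices]{A short proof of the moment formula for patterned random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Take a matrix of iid entries with mean zero, variance one and finite moments of all orders, and erase the entries outside a fixed shape whose boundary has measure zero. Yadav expressed the limiting starred moments of the normalized matrix as integrals of a path counting function. We give a short, self-contained proof of this formula, after correcting a mismatch of coordinates in its statement. The combinatorial part is a single count of first visits along a closed path, read from different starting points. It uses no induction, trees or non-crossing partitions. The same count gives almost sure convergence and the formula for several independent matrices.
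\end{abstract}

\maketitle

\section{Introduction}

The model for the results below is Wigner's semicircle law \cite{wigner}. Write $\tr=\frac1N\Tr$ for the normalized trace on $N$ by $N$ matrices. If $Z_N$ is symmetric, and the entries of $\sqrt N Z_N$ on and above the diagonal are independent standard Gaussians, then
$$\lim_{N\to\infty}E[\tr(Z_N^k)]=\frac1{2\pi}\int_{-2}^2t^k\sqrt{4-t^2}\,dt\qquad(k=0,1,2,\dots).$$

Other limits appear when the variance of an entry depends on its position. Self-adjoint models of this kind were studied by Shlyakhtenko \cite{shl}, Anderson and Zeitouni \cite{az}, and Zhu \cite{zhu}, among others. Dykema and Haagerup \cite{dh} treated triangular matrices, and Cunden, Ligab\`o and Monni \cite{clm} treated block staircases. Yadav \cite{yadav} used the moment method to obtain a formula for all starred moments and all shapes with null boundary. Our aim is to simplify its proof.

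We use the vocabulary of \cite{yadav}. A \textbf{pattern} is a set $S\subset[0,1]^2$ whose boundary $\partial S$ has Lebesgue measure zero. For $a,b\in[N]=\{1,\dots,N\}$, consider the cell
$$Q_{ab}=\Big(\frac{a-1}N,\frac aN\Big)\times\Big(\frac{b-1}N,\frac bN\Big),$$
and let $S_N\subset[N]^2$ consist of the pairs $(a,b)$ for which $Q_{ab}\cap S$ has non-empty interior. Throughout, the $X_{ab}$ are iid real or complex random variables with $E[X_{ab}]=0$, $E|X_{ab}|^2=1$ and all moments finite. The \textbf{approximating matrix} $X_{N,S}$ has $(a,b)$ entry $X_{ab}/\sqrt N$ if $(a,b)\in S_N$, and $0$ otherwise.

A \textbf{configuration} is a word $C=C(1)\cdots C(m)$ in the letters $x$ and $x^*$. Substituting $X_{N,S}$ and its adjoint for these letters gives a matrix $X_{N,S}^C$. The path counting function $f^{n+1}_{S,C}$ is recalled in Definition \ref{def:f}.

\begin{thm}[Main Theorem of \cite{yadav}]\label{MT}
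Let the entries be as above. For every pattern $S$ and every configuration $C$ of length $2n$,
$$\lim_{N\to\infty}E[\tr(X_{N,S}^C)]=\frac1{(n+1)!}\int_{[0,1]^{n+1}}f^{n+1}_{S,C}(\mathbf t)\,d\mathbf t .$$
\end{thm}

Here the matrix and the function use the same coordinates on the square. In \cite{yadav} their coordinates differ by a quarter turn, and the formula needs this to be corrected. The class of matrices covered is unchanged (Remark \ref{rem:coordinates}).

The main point of a moment proof is to understand closed paths with $2n$ steps that repeat every edge and visit more than $n$ points. Yadav does this by finding and deleting wedges, in a series of inductions \cite[Lemmas 3.2--3.4, Remarks 3 and 4]{yadav}. The shortest earlier route that we know is the classical one; see \cite[Section 2.1]{agz}, \cite[Section 4]{az} or, for a recent account, \cite[Section 4.2]{mohar}. It has three parts:
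\begin{enumerate}
\item[(a)] the graph of the path has at most one more vertex than it has edges;
\item[(b)] in the case of equality the graph is a tree, so that deleting any edge disconnects it;
\item[(c)] a closed path crosses the resulting cut equally often in both directions.
\end{enumerate}
Our observation is that (b) and (c) can be dropped. The usual count of first visits, which proves (a), may be started anywhere on the path. Starting it at each end of an edge shows that the edge is crossed in both directions. This is Lemma \ref{lem}, the only lemma we need.

The other ingredients are not new. The trace expansion is Wigner's, counting first visits is standard (see \cite{fk} and the innovative legs of \cite[Section 2.3]{tao}), and the final passage from a sum to an integral follows \cite{yadav}. We have not seen the change of starting point used in this way, although so elementary a device may have been noticed before. No result from these works is assumed.

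Section \ref{sec2} fixes the notation for paths. Section \ref{sec3} proves the Main Theorem, restated as Theorem \ref{mainthm}, and its almost sure version. Section \ref{sec4} treats several independent matrices. Section \ref{sec5} deals with unbalanced configurations and with shapes whose boundary has positive measure.

\section{Preliminaries and Definitions}\label{sec2}

A \textbf{path} of length $m\ge1$ in a set $V$ is a sequence $i=(i_1,\dots,i_{m+1})$ in $V$ with $i_{m+1}=i_1$. Its values are its \textbf{colors}. Its $k$th \textbf{step} is $i_k\to i_{k+1}$, and this step crosses the \textbf{edge} $\{i_k,i_{k+1}\}$. Edges are thus unordered, and we count colors and edges without multiplicity. A path is \textbf{social} if each of its edges is crossed at least twice.

Fix a configuration $C$ of length $m$. The $k$th step is \textbf{starred} if $C(k)=x^*$. A path is \textbf{polar} if each of its edges is crossed exactly twice, by one starred and one unstarred step. A path \textbf{follows} a set $R\subset V^2$ if $(a,b)\in R$ for each unstarred step $a\to b$, and $(b,a)\in R$ for each starred step $a\to b$.

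Put $X^x_{ab}=X_{ab}$ and $X^{x^*}_{ab}=\overline{X_{ba}}$. Multiplying out the matrices gives
\begin{equation}\label{eq:trace}
\tr(X_{N,S}^C)=\frac1{N^{m/2+1}}\sum_iT_i,\qquad T_i=\prod_{k=1}^mX^{C(k)}_{i_ki_{k+1}},
\end{equation}
where $i$ runs over the paths of length $m$ in $[N]$ that follow $S_N$. The groups of factors belonging to different edges are independent. In particular, $E[T_i]=0$ unless $i$ is social.

\begin{remark}\label{rem:coordinates}
Our polar paths are the strictly polar paired paths of \cite{yadav}, with the pairing read edge by edge, as explained in Section 4 there.

That paper attaches the entry $(a,b)$ to the cell $\rho(Q_{ab})$, where $\rho(u,v)=(v,1-u)$, so that the matrix looks like a drawing of $S$. Its matrix for $S$ is therefore our $X_{N,\rho^{-1}(S)}$. Since $\rho$ permutes the patterns, Theorem \ref{MT} covers exactly the matrices of \cite{yadav}. In that convention the integrand must be $f^{n+1}_{\rho^{-1}(S),C}$.

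The rotation cannot be omitted. Take $S=[0,\frac12]^2$ and $C=xxx^*x^*$. For even $N$, the matrix of \cite{yadav} is supported in the lower left quarter and has square zero. On the other hand, $f^3_{S,C}$ counts the six paths of the form $(a,b,c,b,a)$ when its arguments are distinct points of $[0,\frac12]$, and $\frac1{3!}\int f^3_{S,C}=\frac18$.
\end{remark}

\section{Asymptotic moments of patterned random matrices}\label{sec3}

\begin{lemma}\label{lem}
Suppose that a social path of length $2n$ has more than $n$ colors. Then it has exactly $n+1$ colors, and each of its edges joins two different colors and is crossed exactly once in each direction.
\end{lemma}

\begin{proof}
Go once around the path, starting at any one of its colors $c$. Every other color is first reached along an edge not crossed before. There are at least $n$ other colors and, since the path is social, at most $n$ edges. So there are exactly $n$ of each, every edge is crossed exactly twice, and the first crossing of every edge arrives at a color other than $c$.

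Now let $\{a,b\}$ be an edge. The choice $c=a$ shows that $b\ne a$ and that $a\to b$ is a step. The choice $c=b$ shows that $b\to a$ is a step.
\end{proof}

\begin{defn}\label{def:f}
Let $C$ have length $2n$, let $R\subset V^2$, and let $\mathbf v=(v_1,\dots,v_{n+1})\in V^{n+1}$. If the $v_j$ are distinct, the \textbf{path counting function} $f^{n+1}_{R,C}(\mathbf v)$ is the number of polar paths of length $2n$ that follow $R$ and whose set of colors is $\{v_1,\dots,v_{n+1}\}$. Otherwise it is $0$. We abbreviate it to $f_R(\mathbf v)$.
\end{defn}

For $V=[0,1]$ and $R=S$, this is \cite[Definition 3.1]{yadav} with the color $j$ renamed $v_j$. We also use it for $V=[N]$ and $R=S_N$.

\begin{thm}[Main Theorem]\label{mainthm}
For every pattern $S$ and every configuration $C$ of length $2n$,
$$\lim_{N\to\infty}E[\tr(X_{N,S}^C)]=\frac1{(n+1)!}\int_{[0,1]^{n+1}}f^{n+1}_{S,C}(\mathbf t)\,d\mathbf t .$$
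\end{thm}

\begin{proof}
Take expectations in \eqref{eq:trace}. At most $n^{2n}N^n$ paths have $n$ colors or fewer, and $|E[T_i]|\le E|X_{11}|^{2n}$ by H\"older's inequality. These paths therefore contribute $O(1/N)$.

Of the other paths only the social ones matter. By Lemma \ref{lem}, such a path has $n+1$ colors, and $E[T_i]$ is a product of one factor $E[X_{ab}^{C(k)}X_{ba}^{C(l)}]$ for each edge $\{a,b\}$. Here $a\neq b$, and $k,l$ are the positions of the steps $a\to b$ and $b\to a$. If $C(k)\ne C(l)$, this factor is $E|X_{11}|^2=1$. If $C(k)=C(l)$, it is $0$, since $X_{ab}$ and $X_{ba}$ are independent and centered. So $E[T_i]$ is $1$ if $i$ is polar and $0$ if it is not. The colors of $i$ can be listed in $(n+1)!$ orders, and hence
\begin{align*}
E[\tr(X_{N,S}^C)]&=\frac1{(n+1)!\,N^{n+1}}\sum_{\mathbf v\in[N]^{n+1}}f_{S_N}(\mathbf v)+O(1/N)\\
&=\frac1{(n+1)!}\int_{(0,1]^{n+1}}f_{S_N}(\lceil N\mathbf t\rceil)\,d\mathbf t+O(1/N),
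\end{align*}
where the ceiling is taken in each coordinate.

If a point $(u,v)$ of the square has irrational coordinates and is not in $\partial S$, then for large $N$ its cell is contained in $S$ or disjoint from $S$. Thus, for almost every $(u,v)$,
\begin{equation}\label{eq:approx}
\mathbf 1_{S_N}(\lceil Nu\rceil,\lceil Nv\rceil)=\mathbf 1_S(u,v)\quad\text{for all large }N.
\end{equation}
For almost every $\mathbf t$, then, the $t_j$ are distinct and \eqref{eq:approx} holds at each $(t_j,t_k)$ with $j\ne k$. For such $\mathbf t$ and large $N$, the renaming $t_j\mapsto\lceil Nt_j\rceil$ is injective. By Lemma \ref{lem}, every step of a path being counted joins different colors, so this renaming matches the paths counted by $f_S(\mathbf t)$ with those counted by $f_{S_N}(\lceil N\mathbf t\rceil)$. The integrands thus converge to $f_S$ almost everywhere. They are bounded by $(n+1)^{2n}$, and bounded convergence finishes the proof.
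\end{proof}

The lemma also replaces the case analysis in \cite[Corollary 3.6]{yadav}. We use the familiar device of joining two paths that share an edge; compare \cite{ss}.

\begin{corollary}\label{as}
For every pattern $S$ and every configuration $C$ of length $2n$, the trace $\tr(X_{N,S}^C)$ converges almost surely to the limit in Theorem \ref{mainthm}.
\end{corollary}

\begin{proof}
By \eqref{eq:trace}, the variance of the trace is $N^{-2n-2}\sum_{i,j}\Cov(T_i,T_j)$, and each covariance is at most $E|X_{11}|^{4n}$ in modulus. A covariance vanishes unless $i$ and $j$ share an edge and, between them, cross each of their edges at least twice.

Given such a pair, reverse $j$ if necessary so that the two paths have a common step $a\to b$. Starting at $a$, go around $i$ and then around $j$. The result is a social path of length $4n$ that repeats a step. By Lemma \ref{lem} it has at most $2n$ colors. So $O(N^{2n})$ pairs contribute, and the variance is $O(N^{-2})$. The claim follows from Chebyshev's inequality, the Borel--Cantelli lemma and Theorem \ref{mainthm}.
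\end{proof}

\section{Generalization to several independent patterned matrices}\label{sec4}

Let $S=(S^1,\dots,S^q)$ be a tuple of patterns. Build their approximating matrices from independent arrays $(X^{(r)}_{ab})$, $r\in[q]$, each satisfying the assumptions of the introduction. A \textbf{generalized configuration} $C$ is a word in $x_1,x_1^*,\dots,x_q,x_q^*$, and $X^C_{N,S}$ is the corresponding product of these matrices and their adjoints.

A path is now called polar if each edge is crossed exactly twice, by steps carrying the letters $x_r$ and $x_r^*$ for the same $r$. It follows $S$ if $(a,b)\in S^r$ for each step $a\to b$ carrying $x_r$, and $(b,a)\in S^r$ for each step $a\to b$ carrying $x_r^*$. With these meanings, Definition \ref{def:f} gives a function $f^{n+1}_{S,C}$. The next result is \cite[Theorem 4.1]{yadav}, where a proof is sketched.

\begin{thm}\label{genthm}
For independent approximating matrices of patterns $S^1,\dots,S^q$ and a generalized configuration $C$ of length $2n$, both $E[\tr(X^C_{N,S})]$ and, almost surely, $\tr(X^C_{N,S})$ converge to
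$$\frac1{(n+1)!}\int_{[0,1]^{n+1}}f^{n+1}_{S,C}(\mathbf t)\,d\mathbf t.$$
\end{thm}

\begin{proof}
Put $X_{ab}^{x_r}=X^{(r)}_{ab}$ and $X_{ab}^{x_r^*}=\overline{X^{(r)}_{ba}}$. Then \eqref{eq:trace} holds with $S_N=(S^1_N,\dots,S^q_N)$. For $a\ne b$, the factor $E[X_{ab}^{C(k)}X_{ba}^{C(l)}]$ is $1$ if $\{C(k),C(l)\}=\{x_r,x_r^*\}$ for some $r$. In every other case its two variables are independent and centered, so it is $0$. Lemma \ref{lem} does not involve the letters. The proofs of Theorem \ref{mainthm} and Corollary \ref{as} therefore apply, with the moment bounds maximized over $r$ and with \eqref{eq:approx} used for each $S^r$.
\end{proof}

\section{Further results and Discussion}\label{sec5}

\subsection{Unbalanced configurations}

Return to a single pattern. If $x$ and $x^*$ occur unequally often in $C$, then $E[\tr(X_{N,S}^C)]\to0$, as in \cite[Theorem 5.1]{yadav}. For even length this holds because no path is polar. For length $2n+1$, a social path has at most $n$ edges, and so at most $n+1$ colors by the count of first visits. There are $O(N^{n+1})$ such paths, and \eqref{eq:trace} gives $E[\tr(X_{N,S}^C)]=O(N^{-1/2})$.

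\subsection{Shapes with boundary of positive measure}

Yadav asks how to attach matrices to a shape whose boundary is not null \cite[Section 5.3]{yadav}. Our proof uses the relation between $S$ and $S_N$ only through \eqref{eq:approx}, which gives the following answer. For self-adjoint matrices, it was already known that continuity assumptions on the variance profile can be dropped \cite{zhu}.

\begin{thm}
Keep the assumptions on the entries, and let $C$ be a configuration of length $2n$.
\begin{enumerate}
\item For an arbitrary set $S\subset[0,1]^2$, with $S_N$ defined as in the introduction, Theorem \ref{mainthm} and Corollary \ref{as} hold with integrand $f^{n+1}_{K,C}$, where $K$ is the closure of the interior of $S$.
\item For a Lebesgue measurable set $S\subset[0,1]^2$, redefine $S_N$ to consist of the pairs $(a,b)$ for which $S$ fills more than half the area of $Q_{ab}$. Then both results hold with integrand $f^{n+1}_{S,C}$.
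\end{enumerate}
\end{thm}

\begin{proof}
(1) Cells are open, so $(a,b)\in S_N$ exactly when $Q_{ab}$ meets $K$. Take a point of the square with irrational coordinates. If it lies in $K$, its cell always meets $K$. Otherwise its cell misses the closed set $K$ for large $N$. This is \eqref{eq:approx} with $\mathbf 1_K$ on the right.

(2) The Lebesgue density theorem states that, for almost every $z$, the proportion of a square $Q\ni z$ filled by $S$ tends to $\mathbf 1_S(z)$ as the side of $Q$ tends to $0$. This gives \eqref{eq:approx}.
\end{proof}

\end{document}
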